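# BERNSTEIN ESTIMATION OF CONDITIONAL COPULAS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed number of responses, the known gain from Bernstein smoothing of an empirical conditional copula is of second order. We show that in large dimension $d$ smoothing reduces the sample size needed to estimate the whole copula in supremum norm from order $d$ to order $\log d$. Under smoothness conditions in the covariate, order $\log d$ suffices for every family of copulas that is uniformly approximated by its Bernstein polynomials. The empirical, checkerboard and beta copulas are inconsistent unless $d=o(n)$, even at independence.

We also find the minimax risk, up to constants free of $n$ and $d$, under a coordinatewise bound on second derivatives relative to first derivatives. When the bound admits Clayton copulas only up to parameter one, we do so for all $n$ and $d$, and the Bernstein estimator is optimal. For stronger lower tails we do so for $d\ge n$, using smoothing of variable order. If the bound is relaxed at the upper boundary to the growth allowed by Segers' condition, no estimator is uniformly consistent unless $d=o(n)$.

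## Keywords

Bernstein estimation, Conditional copula, High dimension, Minimax rate, Uniform consistency.

## 1 Introduction

Let $Y=(Y_1,\dots,Y_d)$, $d\ge2$, be a vector of responses and let $X$ be a covariate in $\mathbb R^p$. Write $H_x$ for the distribution function of $Y$ given $X=x$. Its margins $F_{1x},\dots,F_{dx}$ are assumed continuous for every $x$. The conditional copula is
$$C_x(u)=H_x(F_{1x}^{-1}(u_1),\dots,F_{dx}^{-1}(u_d)),\qquad u\in[0,1]^d .$$
From $n$ independent copies $(Y_{i1},\dots,Y_{id},X_i)$ of $(Y,X)$ we form
$$H_{xh}(y)=\sum_{i=1}^n w_i\,I(Y_{i1}\le y_1,\dots,Y_{id}\le y_d),\qquad w_i=\frac{K((X_i-x)/h)}{\sum_{l=1}^nK((X_l-x)/h)} .$$
Here $K$ is a bounded, even probability density supported in $[-1,1]^p$, and $0<h\le1$. We put $w_i=1/n$ if the denominator vanishes. The value $p=0$ stands for the problem without covariate, in which $w_i=1/n$ and $h$ plays no role.

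With $F_{jxh}$ the margins of $H_{xh}$, the empirical conditional copula is
$$C_{xh}(u)=H_{xh}(F_{1xh}^{-1}(u_1),\dots,F_{dxh}^{-1}(u_d)).$$
The Bernstein estimator of order $m$ is $C_{xm}=B_mC_{xh}$, where
$$B_mg(u)=\sum_{k\in\{0,\dots,m\}^d}g\Big(\frac km\Big)\prod_{j=1}^d\binom m{k_j}u_j^{k_j}(1-u_j)^{m-k_j}.$$
The contribution of each observation to $C_{xm}(u)$ factorizes over $j$, so the estimator is easy to compute for large $d$.

The estimator $C_{xh}$ was studied by Gijbels et al (2011) and Veraverbeke et al (2011). Bernstein smoothing of copulas goes back to Sancetta and Satchell (2004). Janssen et al (2012) and, with a covariate, Veraverbeke (2024) found that for $d=2$ it leaves the leading variance term unchanged and gives a gain of relative order $m^{-1/2}$.

The gain in Remark 2 of Veraverbeke (2024) has one summand for each response. Its formal $d$-variate analogue, evaluated at the independence copula and $u_j=1-1/d$, has relative order $(d/m)^{1/2}$. This suggests that smoothing matters much more when $d$ is large. The purpose of this paper is to determine how much. The answer depends on the boundary behaviour of the derivatives of $C_x$, an issue raised for $d=2$ in Remark 1 of the same paper.

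The closest work in high dimension is Bücher and Pakzad (2025). They linearize the empirical copula when $\log d=o(n^{1/3})$, simultaneously over all margins of a *fixed* dimension. Liu et al (2012) estimate high-dimensional normal copulas from ranks. Nagler and Czado (2016) estimate densities under a simplified vine structure with a rate exponent that is free of $d$. We know of no earlier minimax theory for the full $d$-variate copula over a smoothness class with $d\gg n$, with or without a covariate.

## 2 Overview

Section 3 gives dimension-free bounds for the bias and the stochastic error. Section 4 proves a risk bound for $C_{xm}$ that is valid for every copula, and shows that the classical estimators fail. Section 5 gives the minimax rates. The lemmas are proved in Section 6.

We write $\|\cdot\|$ for the supremum norm on $[0,1]^d$, and $C^{(j)}$, $C^{(j,j)}$ for the first and second derivatives in $u_j$. The point $x$, the law of $X$ and constants $L>0$, $\theta>0$, $\alpha\in[0,1]$ are fixed. Constants $A$, $c$ and those in $\lesssim$, $\asymp$, $O(\cdot)$ may depend on these and on $K$ and $p$. They never depend on $n,d,m,h$ or the copula.

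**Conditions**

(F) On the cube $x+[-1,1]^p$, $X$ has a density that is Lipschitz and bounded away from zero.

(Y) For all $y$ and $j$, the maps $z\mapsto H_z(y)$ and $z\mapsto F_{jz}(y_j)$ are twice continuously differentiable on this cube. Their partial derivatives of orders one and two are bounded in absolute value by $L$ and by $L(1-F_{jx}(y_j))$, respectively.

(C) $C_x$ is twice continuously differentiable on $(0,1)^d$, and there, for every $j$,
$$|C_x^{(j,j)}(u)|\le\Big\{\frac{1+\theta}{u_j}+\frac{L}{(1-u_j)^{1-\alpha}}\Big\}\,C_x^{(j)}(u).$$

For $p=0$, conditions (F) and (Y) are void, and additive terms $h$ or $h^2$ in our bounds may be dropped.

**Remark 1**

Condition (C) concerns one coordinate at a time and involves no sparsity or conditional independence. It is preserved by finite mixtures and by products of independent blocks. The following copulas satisfy it with constants free of $d$.

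- With $\alpha=1$: every copula with a positive, continuously differentiable density on $[0,1]^d$ whose logarithm has first partial derivatives bounded by $L$.
- With $\alpha=1$: Frank copulas with a positive parameter and Ali–Mikhail–Haq copulas with parameter in $[0,1)$. They have the form $\Psi(\prod_jg(u_j))$, where $\Psi$ and $g$ are smooth with positive derivatives on $[0,1]$.
- With $\alpha=1$: Clayton copulas with parameter $0<\vartheta\le\theta$. For these, $-(1+\vartheta)\le u_jC^{(j,j)}/C^{(j)}\le0$.
- With $\alpha=0$ and $\theta,L\ge\vartheta-1$: Gumbel copulas with parameter $\vartheta$. For these, $u_j|C^{(j,j)}|/C^{(j)}\le1+(\vartheta-1)/(1-u_j)$.

The value $\alpha=0$ allows growth like $1/\{u_j(1-u_j)\}$, as in Condition 4.1 of Segers (2012).

## 3 Bias and stochastic error of the Bernstein estimator

It is convenient to work from the upper corner of the cube. For $t\in[0,1]^d$ put
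$$G(t)=C_x(1-t),\qquad \hat G(t)=C_{xh}(1-t),\qquad |t|=\sum_jt_j,\qquad q(t)=(1+|t|)^{-1/\theta}.$$
Both $G$ and $\hat G$ are nonincreasing with values in $[0,1]$, and $|G(t)-G(s)|\le\sum_j|t_j-s_j|$.

Let $T$ have independent coordinates with $mT_j\sim\mathrm{Bin}(m,t_j)$. It takes values in the grid $\Gamma_m=\{0,1/m,\dots,1\}^d$, and $B_mC_x(1-t)=EG(T)$. Since $B_m$ averages over the grid,
$$\|C_{xm}-C_x\|\le\max_{\Gamma_m}|\hat G-G|+\|B_mC_x-C_x\|.\tag{1}$$
Let $R\ge1$ be an integer. Each grid point with $|t|>R$ dominates a grid point $s$ with $|s|=R$. So, by monotonicity,
$$\max_{\Gamma_m}|\hat G-G|\le\max_{t\in\Gamma_m,\,|t|\le R}|\hat G(t)-G(t)|+\sup_{|t|=R}G(t),\tag{2}$$
where an empty supremum is zero. A grid point with $|t|\le R$ has at most $mR$ nonzero coordinates, whatever $d$ is. Thus $B_m$ replaces a point by a random sparse point, as in Maurey's empirical method (Pisier, 1981).

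We also use a version that smooths only in the last cell. Let $T^*$ have independent coordinates. If $t_j\ge1/m$, put $T_j^*=t_j$. Otherwise $T_j^*$ equals $1/m$ with probability $mt_j$, and $0$ with the remaining probability. Finally, for $0<\eta\le1/6$, let $t^\pm$ have coordinates $\min\{1,(1\pm3\eta)t_j\}$.

**Lemma 1**

Assume (C). Uniformly in $t$:

(i) $G(t^-)-G(t^+)\lesssim\eta$.

If $\alpha>0$, then also

(ii) $G(t)\lesssim q(t)$;

(iii) $\|B_mC_x-C_x\|\lesssim m^{-\alpha}$;

(iv) $|EG(T^*)-G(t)|\lesssim m^{-\alpha}q(t)$ for $m\ge2$.

The next lemma holds for every copula. We write $E_X$ for expectation given $X_1,\dots,X_n$.

**Lemma 2**

Assume (F) and (Y). There are a number $N\asymp nh^p$ and a function $\delta\ge0$ of $X_1,\dots,X_n$, with $E\delta\lesssim h^2+N^{-1/2}$, for which the following holds.

(i) Let $\mathcal T\subset[0,1]^d$ be a finite set of points whose nonzero coordinates are at least $1/m$. Let $\ell\ge1$ be a function on $\mathcal T$ with $\sum_te^{-\ell(t)}\le1$. Put
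$$\eta=\delta+12\{m\log(e+d/m)/N\}^{1/2}.\tag{3}$$
If $\eta\le1/6$, there is a random variable $Z$ with $E_XZ\lesssim1$ such that, for all $t\in\mathcal T$,
$$|\hat G(t)-G(t)|\le Z\Big\{\eta+G(t^-)-G(t^+)+\Big(\frac{G(t)\ell(t)}N\Big)^{1/2}+\frac{\ell(t)}N\Big\}.$$

(ii) If instead $\eta=\delta+(d/N)^{1/2}\le1/6$, then $E_X\|\hat G-G\|\lesssim\eta+\sup_t\{G(t^-)-G(t^+)\}$.

All losses are at most one. The conditional risk bounds derived below are therefore trivial when $\eta>1/6$, and we do not mention that case again.

For $\mathcal T=\Gamma_m$ we may take $\ell(t)=(1+|t|)\,m\log(e+d/m)$, because summing geometric series gives $\sum_te^{-\ell(t)}\le e^{-m}(1+m/d)^d\le1$. Hence, with $\eta$ as in (3), for all $t\in\Gamma_m$,
$$|\hat G(t)-G(t)|\le Z\Big\{\eta+G(t^-)-G(t^+)+\eta\sqrt{(1+|t|)G(t)}+\eta^2(1+|t|)\Big\}.\tag{4}$$

## 4 Uniform consistency

Call a family $\mathcal F$ of copulas, of arbitrary dimensions, *uniformly approximable* if $\sup_{C\in\mathcal F}\|B_mC-C\|\to0$ as $m\to\infty$. This is a statement about bias only. It turns out to control the stochastic error as well.

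**Theorem 1**

Assume (F) and (Y). For every $d\ge2$, every copula $C_x$ and all $n,m,h$,
$$E\|C_{xm}-C_x\|\le3\|B_mC_x-C_x\|+A\,m^m\Big\{h+\Big(\frac{\log d}{nh^p}\Big)^{1/4}\Big\}.$$
In particular, let $\mathcal F$ be uniformly approximable, $h\to0$ and $\log d=o(nh^p)$. If $m\to\infty$ so slowly that the last term tends to zero, then $E\|C_{xm}-C_x\|\to0$ uniformly over $C_x\in\mathcal F$.

**Proof**

Put $\omega=\|B_mC_x-C_x\|$. Since $B_m$ is a contraction, $\|B_mB_mC_x-C_x\|\le2\omega$. Iterates of $B_m$ (Kelisky and Rivlin, 1967) correspond to repeated binomial sampling. Thus $B_mB_mC_x(1-t)=EG(T')$, where, given $T$, the variables $mT_j'$ are independent $\mathrm{Bin}(m,T_j)$.

The $T'_j$ are independent. Since $T_j$ is either zero or at least $1/m$,
$$P(T_j'=1)=ET_j^m\ge m^{1-m}t_j .$$
Moreover $G$ vanishes as soon as one coordinate equals one. Therefore
$$G(t)\le2\omega+\exp(-m^{1-m}|t|).\tag{5}$$

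Take $\eta$ from (3) and $R=\lceil m^{m-1}\eta^{-1/2}\rceil$. We have $G(t^-)-G(t^+)\le6\eta|t|$, so the right side of (4) is $O(ZR\eta)$ for $|t|\le R$. By (1), (2) and (5),
$$E_X\|C_{xm}-C_x\|\le3\omega+\exp(-\eta^{-1/2})+O(R\eta)\le3\omega+O(m^{m-1}\eta^{1/2}).$$
Finally $E\eta^{1/2}\lesssim m^{1/4}\{h+(\log d/(nh^p))^{1/4}\}$ by Jensen's inequality. ∎

The first term in Theorem 1 is unavoidable up to the factor 3. Indeed, for a fixed model and fixed $m$, the estimator converges to $B_mC_x$ as $h\to0$ and $nh^p\to\infty$.

By Lemma 1(iii), the copulas satisfying (C) with given $\alpha>0$, $\theta$ and $L$ form a uniformly approximable family. Here is a further example.

**Lemma 3**

Fix $0<\bar\rho<1$ and $B<\infty$. The normal copulas of all dimensions with $\max_{j\ne k}|\rho_{jk}|\le\bar\rho$ and $\max_j\sum_k\rho_{jk}^2\le B$, together with their mixtures, form a uniformly approximable family.

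We now show that the smoothing is essential. The checkerboard copula is the multilinear interpolation of the empirical copula on $\Gamma_n$. The empirical beta copula of Segers et al (2017) is the Bernstein estimator with $m=n$.

**Theorem 2**

Let $p=0$, $d\ge3$, $n\ge16$, and let the copula be $\Pi(u)=\prod_ju_j$. If $\hat C$ is the empirical, checkerboard or beta copula, then
$$E\|\hat C-\Pi\|\ge c\min\{1,(d/n)^{1/2}\}$$
for an absolute constant $c>0$.

**Proof**

Let $R_{ij}$ be the rank of $Y_{ij}$ in column $j$, counted from the top. The columns of ranks are independent uniform permutations. At a point with $u_j=1-k_j/n$,
$$\hat C(u)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\{1-\psi_{k_j}(R_{ij})\},\qquad\psi_k(r)=P(M_k\ge r).$$
Here $M_k=k$ for the first two estimators and $M_k\sim\mathrm{Bin}(n,k/n)$ for the third. In both cases $\sum_r\psi_k(r)=k$. Also $\psi_k(r)\ge1/2$ for $r\le k$, because $k$ is a median of $M_k$.

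We select a bad point step by step. Put
$$k_1=\lceil n/4\rceil,\qquad l=\min\{\lfloor(d-1)/2\rfloor,\lfloor n/16\rfloor\},\qquad k=\lfloor n/(16l)\rfloor .$$
Start with $a_i=1-\psi_{k_1}(R_{i1})$, and let $\bar a$ denote the current mean of the $a_i$. At step $s=1,\dots,l$, compute
$$Q_j=\sum_i(a_i-\bar a)\psi_k(R_{ij}),\qquad j=2s,\ 2s+1 .$$
Choose the index $j$ with the larger value, set $k_j=k$, and multiply each $a_i$ by $1-\psi_k(R_{ij})$. The new mean is $(1-k/n)\bar a-Q_j/n$. All indices $j\geq 2$ that are never chosen get $k_j=0$.

Throughout, $\bar a\ge1-k_1/n-lk/n\ge9/16$, while at least a quarter of the $a_i$ are at most $1/2$. So, given the past, $Q_{2s}$ and $Q_{2s+1}$ are independent, identically distributed and centred, with variance
$$\frac1{n-1}\sum_i(a_i-\bar a)^2\sum_r\Big(\psi_k(r)-\frac kn\Big)^2\gtrsim k .$$
Furthermore $Q_j$ is the average over $M_k$ of a sum of $M_k$ draws without replacement from the numbers $a_i-\bar a$. Expectations of convex functions of such a sum do not exceed those for draws with replacement (Hoeffding, 1963, Theorem 4). Hence the conditional fourth moment of $Q_j$ is at most $3EM_k^2\lesssim k^2$. Hölder's inequality gives
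$$E\max(Q_{2s},Q_{2s+1})=\tfrac12E|Q_{2s}-Q_{2s+1}|\gtrsim\sqrt k .$$
At the selected point $u$, the estimator equals the final $\bar a$, and $\Pi(u)=(1-k_1/n)(1-k/n)^l$. The recursion for $\bar a$ yields
$$E\{\Pi(u)-\hat C(u)\}\gtrsim(1-k/n)^l\,l\sqrt k/n\gtrsim(l/n)^{1/2}.$$
Since $l\gtrsim\min(d,n)$, the proof is complete. ∎

## 5 Minimax rates

Define
$$\mathcal R_{n,d}=\inf_{\hat C}\ \sup E\|\hat C-C_x\| .$$
The infimum is over all estimators. The supremum is over all conditional laws of $Y$ given $X$ that satisfy (Y) and (C). Both theorems in this section use the following lower bound.

**Lemma 4**

Assume (F). For all integers $1\le R\le k\le d$,
$$\mathcal R_{n,d}\gtrsim\min\Big\{R^{-1/\theta}\Big(\frac Rk\Big)^\alpha,\ \Big(\frac{R^{-1/\theta}k\log(ed/k)}n\Big)^{2/(4+p)}\Big\}.$$
This remains true when the conditional margins are known.

**Theorem 3**

Assume (F). Let either $0<\alpha\le1$ and $\theta\le1$, or $\alpha=0$ and $\theta$ be arbitrary. For all $n\ge1$ and $d\ge2$,
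$$\mathcal R_{n,d}\asymp r_{n,d}:=\max_{k=1,\dots,d}\ \min\Big\{k^{-\alpha},\Big(\frac{k\log(ed/k)}n\Big)^{2/(4+p)}\Big\}.$$
For $\alpha>0$ this rate is attained by $C_{xm}$ with $m=\lceil r_{n,d}^{-1/\alpha}\rceil$ and $h=r_{n,d}^{1/2}$. For $\alpha=0$ it equals $\min\{1,(d/n)^{2/(4+p)}\}$ and is attained by $C_{xh}$ with $h=r_{n,d}^{1/2}$.

**Proof**

The lower bound is Lemma 4 with $R=1$. For the upper bound write $r=r_{n,d}$. We may assume $r<1$. Lemmas 1(i) and 2(ii) give
$$E\|C_{xh}-C_x\|\lesssim h^2+\{d/(nh^p)\}^{1/2}.\tag{6}$$
As $k\log(ed/k)$ increases on $[1,d]$, this settles the case $\alpha=0$.

Let $\alpha>0$ and $\theta\le1$. By Lemma 1, $G(t^-)-G(t^+)\lesssim\eta$ and $(1+|t|)G(t)\lesssim1$. Using (4), and (2) with $R=\lceil1/\eta\rceil$, we get $E_X\max_{\Gamma_m}|\hat G-G|\lesssim\eta$. Together with (1), (6) and Lemma 1(iii), this gives
$$E\|C_{xm}-C_x\|\lesssim m^{-\alpha}+h^2+\Big(\frac{\min\{d,\ m\log(e+d/m)\}}{nh^p}\Big)^{1/2}.\tag{7}$$
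For the stated $m$, the integer $k=\min(m-1,d)\ge1$ satisfies $k^{-\alpha}>r$. The definition of $r$ then forces $k\log(ed/k)\le nr^{2+p/2}=nh^pr^2$. The minimum in (7) is $O(k\log(ed/k))$, so every term in (7) is $O(r)$. ∎

**Remark 2**

Take $p=0$, $\alpha=1$ and $\theta\le1$. The minimax rate is $(d/n)^{1/2}$ for $d\le n^{1/3}$, and $\min\{1,(\log d/n)^{1/3}\}$ for $d\ge n$. By Theorem 2, the classical estimators cease to be rate optimal once $d/n^{1/3}\to\infty$, as long as $\log d=o(n)$. With one covariate the two rates are $(d/n)^{2/5}$ for $d\le n^{2/7}$, and $\min\{1,(\log d/n)^{2/7}\}$ for $d\ge n$.

For $\alpha=0$, uniform consistency is possible exactly when $d=o(n)$. So in high dimension the boundary condition cannot be relaxed to growth of Segers' type without losing the whole gain in rate.

We now allow any $\theta$. For $\alpha>0$ put
$$\nu=\frac p2+\max\Big\{2+\frac1\alpha,\ 1+\theta\Big\},\qquad\epsilon=\min\Big\{1,\Big(\frac{\log d}n\Big)^{1/\nu}\Big\},\qquad h=\epsilon^{1/2}.$$
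Define an estimator $C_x^*$ of variable order as follows. If $q(t)<\epsilon$, set $C_x^*(1-t)=0$. Otherwise form $T^*$ with order
$$m(t)=1+\lceil(q(t)/\epsilon)^{1/\alpha}\rceil ,$$
and round its coordinates up to multiples of $d^{-2}$ to obtain $T^\circ$. Set $C_x^*(1-t)=E_T\hat G(T^\circ)$, where $E_T$ averages over $T^\circ$ only.

**Theorem 4**

Assume (F), $0<\alpha\le1$ and $\theta>0$. For all $d\ge n\ge3$,
$$\mathcal R_{n,d}\asymp\min\Big\{1,\Big(\frac{\log d}n\Big)^{1/\nu}\Big\},$$
and $C_x^*$ attains this rate.

**Proof**

We start with the lower bound. If $2+1/\alpha\ge1+\theta$, take $R=1$ and $k=\lfloor\epsilon^{-1/\alpha}\rfloor$. Otherwise take $R=k=\lfloor\epsilon^{-\theta}\rfloor$. In both cases $k\le d^\gamma$ for a fixed $\gamma<1$. Hence $\log(ed/k)\gtrsim\log d\ge n\epsilon^\nu$, and both terms in Lemma 4 are $\gtrsim\epsilon$.

For the upper bound we may assume $\epsilon<1$. Put $\mu=\nu-p/2$, so that $(\log d)/N\asymp\epsilon^\mu$. If $q(t)<\epsilon$, the error is $G(t)\lesssim\epsilon$ by Lemma 1(ii). So let $q=q(t)\ge\epsilon$. Lemma 1(ii) and (iv) give
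$$|E_TG(T^\circ)-G(t)|\lesssim m(t)^{-\alpha}q+1/d\lesssim\epsilon,\qquad E_TG(T^\circ)\lesssim q.\tag{8}$$

Apply Lemma 2(i) with $m=m(0)\lesssim\epsilon^{-1/\alpha}$, so that $\eta\lesssim\delta+\epsilon$. Let $\mathcal T$ consist of the points of $\Gamma_{d^2}$ whose nonzero coordinates are at least $1/m(0)$. It contains every value of $T^\circ$, for every $t$. Take
$$\ell(s)=1+3\,\#\{j:s_j\ne0\}\log d ,$$
for which $\sum_se^{-\ell(s)}\le e^{-1}(1+1/d)^d\le1$.

The expected number of nonzero coordinates of $T^\circ$ is at most $m(t)|t|$. Therefore
$$E_T\ell(T^\circ)/N\lesssim(q/\epsilon)^{1/\alpha}q^{-\theta}\epsilon^\mu\le\epsilon^2/q .$$
Both sides of the last inequality are monomials in $q$, so it suffices to check it at $q=1$ and $q=\epsilon$. There it reads $\mu\ge2+1/\alpha$ and $\mu\ge1+\theta$.

By Lemma 1(i), (8) and the Cauchy–Schwarz inequality, simultaneously for all $t$ with $q(t)\ge\epsilon$,
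$$E_T|\hat G(T^\circ)-G(T^\circ)|\lesssim Z\{\eta+(q\cdot\epsilon^2/q)^{1/2}+\epsilon^2/q\}\lesssim Z(\delta+\epsilon).$$
Since $E\delta\lesssim\epsilon$, this and (8) prove the theorem. ∎

**Remark 3**

For $\alpha=1$ the exponent changes at $\theta=2$, the Clayton parameter with Kendall's tau equal to $1/2$. Beyond it, the hardest points are those where the copula is itself of the order of the error. The tuning in Theorems 3 and 4 uses the class parameters. We have not treated data-driven tuning, nor the exact rate for $\alpha>0$, $\theta>1$ and $d<n$.

## 6 Proofs of the lemmas

**Proof of Lemma 1**

Write $C=C_x$ and let $U\sim C$. Let $f$ be a section of $C$ in one coordinate, with the other coordinates fixed in $(0,1)$. Then $0\le f'\le1$, and (C) gives
$$f'(s)\le f'(v)\exp\Big|\int_v^s\Big\{\frac{1+\theta}y+L(1-y)^{\alpha-1}\Big\}dy\Big|,\qquad s,v\in(0,1).\tag{9}$$
Inequalities below that contain no derivatives extend to the closed cube by continuity.

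(i) By (9), $f'(s)\gtrsim f'(v)$ for $v\le s\le v+v(1-v)/2$. Hence
$$(1-v)f'(v)\lesssim\min\{1,(f(1)-f(v))/v\}.\tag{10}$$
Label the coordinates of $u$ so that $u_d$ is the smallest. For the $j$th section through $u$,
$$f(1)-f(u_j)=P(U_j>u_j,\ U_k\le u_k\text{ for all }k\ne j).$$
For $j<d$ these events are disjoint subsets of $\{U_d\le u_d\}$. Summing (10) gives $\sum_j(1-u_j)C^{(j)}(u)\lesssim1$.

Thus $G(e^yt)$ has a bounded derivative in $y$ while $e^yt\in(0,1)^d$, and $G$ is zero once a coordinate reaches one. This proves (i).

(ii) Let $\kappa=C(u)>0$ and consider the $j$th section through $u$. Since $f(\kappa/2)\le\kappa/2$, (9) with $\alpha>0$ gives
$$\frac\kappa2\le\int_{\kappa/2}^{u_j}f'(s)\,ds\lesssim u_j^{1+\theta}f'(u_j)\,\kappa^{-\theta}.$$
Equivalently, $-\partial C^{-\theta}/\partial u_j\gtrsim u_j^{-1-\theta}$. Integrating from $u$ to $(1,\dots,1)$, we obtain
$$C(u)\lesssim\Lambda(u)^{-1/\theta},\qquad\Lambda(u)=1+\sum_j(u_j^{-\theta}-1).\tag{11}$$
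Now (ii) follows from $u_j^{-\theta}-1\ge\theta(1-u_j)$.

(iii) Let $1/m\le v<1$, $\tau=1-v$ and $mS\sim\mathrm{Bin}(m,v)$. We first show that
$$|Ef(S)-f(v)|\lesssim m^{-\alpha}\min\{1,(f(1)-f(v))/v\}+m^{-1-\theta}(v^{-\theta}-1).\tag{12}$$
The left side is $|E\mathcal E(S)|$, where $\mathcal E(s)=f(s)-f(v)-f'(v)(s-v)$.

For $|s-v|\le v/2$, (9) and (C) give $|f''(s)|\lesssim f'(v)\{1/v+(1-s)^{\alpha-1}\}$. On this range, therefore,
$$|\mathcal E(s)|\lesssim f'(v)\Big\{\frac{(s-v)^2}v+\big[(1-s)^{1+\alpha}-\tau^{1+\alpha}+(1+\alpha)\tau^\alpha(s-v)\big]\Big\}.$$
The square bracket is nonnegative on $[0,1]$ by convexity. Size biasing of the binomial law and Jensen's inequality give
$$E(1-S)^{1+\alpha}=\tau E\Big(\frac{1+\mathrm{Bin}(m-1,\tau)}m\Big)^\alpha\le\tau(\tau^\alpha+m^{-\alpha}).\tag{13}$$
Also $E(S-v)^2/v=\tau/m$. So this range contributes $O(m^{-\alpha}\tau f'(v))$, and (10) applies.

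For $|s-v|>v/2$ we use $|\mathcal E(s)|\le|s-v|$. Since $mv\ge1$, Rosenthal's inequality gives $E|S-v|^{2+2\theta}\lesssim\tau(v/m)^{1+\theta}$. This range therefore contributes at most
$$(2/v)^{1+2\theta}E|S-v|^{2+2\theta}\lesssim m^{-1-\theta}\tau v^{-\theta}\lesssim m^{-1-\theta}(v^{-\theta}-1).$$
This proves (12), which is trivial for $v=1$.

Now suppose $\Lambda(u)\le m^\theta$. Then every $u_j\ge1/m$. Label the coordinates so that $u_d$ is the smallest. Replace $u_j$ by $S_j=1-T_j$ for $j=1,\dots,d$ in turn, as in Lindeberg's method, with $T$ independent of $U$. At step $j$ apply (12) to
$$f(s)=C(S_1,\dots,S_{j-1},s,u_{j+1},\dots,u_d).$$
Then $E\{f(1)-f(u_j)\}=P(\mathcal A_j)$, where
$$\mathcal A_j=\{U_k\le S_k\text{ for }k<j;\quad U_j>u_j;\quad U_k\le u_k\text{ for }k>j\}.\tag{14}$$
These events are disjoint, because on $\mathcal A_j$ the last index $k$ with $U_k>u_k$ is $j$. For $j<d$ they lie in $\{U_d\le u_d\}$. Thus $\sum_{j<d}P(\mathcal A_j)/u_j\le1$, and
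$$|B_mC(u)-C(u)|\lesssim m^{-\alpha}+m^{-1-\theta}\Lambda(u)\lesssim m^{-\alpha}.$$

If $\Lambda(u)>m^\theta$, choose $u'\ge u$ with $\Lambda(u')=m^\theta$. By (11) and the case just treated, $C(u')$ and $B_mC(u')$ are $O(m^{-\alpha})$. Both functions are nonnegative and nondecreasing, so the same holds at $u$.

(iv) Use the same replacement with $u=1-t$ and $S_j=1-T_j^*$. Only coordinates with $0<t_j<1/m$ change. For these,
$$Ef(S_j)-f(u_j)=\{f(1)-f(u_j)\}-mt_j\{f(1)-f(1-1/m)\}.$$
Each of the two terms is $t_j$ times an average of $f'$ over a subinterval of $(1-1/m,1)$. By (9), $f'$ varies there by a factor $1+O(m^{-\alpha})$. Hence
$$|EG(T^*)-G(t)|\lesssim m^{-\alpha}P\Big(\bigcup_j\mathcal A_j\Big),$$
with $\mathcal A_j$ as in (14). This suffices for $|t|\le4$.

For $|t|>4$, choose $l$ such that $\sum_{k\le l}t_k$ and $\sum_{k>l}t_k$ are both at least $|t|/4$. The union is contained in
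$$\{U_k\le u_k\text{ for all }k>l\}\cup\{U_k\le S_k\text{ for all }k\le l\}.$$
By (ii), the first event has probability $O(q(t))$. So has the second, by (ii) and the Chernoff bound $P(\sum_{k\le l}T_k^*\le|t|/8)\le e^{-|t|/32}$. ∎

**Proof of Lemma 2**

For a set $I$ of indices write $w(I)=\sum_{i\in I}w_i$. For $0<s<1$ define
$$I_j(s)=\{i:Y_{ij}>F_{jxh}^{-1}(1-s)\},\qquad J_j(s)=\{i:Y_{ij}>F_{jx}^{-1}(1-s)\}.$$
Let both sets be empty for $s=0$ and equal to $\{1,\dots,n\}$ for $s=1$. Then $\hat G(t)=1-w(\bigcup_jI_j(t_j))$. Put $\tilde G(t)=1-w(\bigcup_jJ_j(t_j))$.

*The design.* By (F) and Chebyshev's inequality, the denominator of the weights is at least $cnh^p$ outside an event of probability $O(1/(nh^p))$. On that exceptional event put $\delta=1$. Elsewhere put
$$\delta=A\Big(h^2+\Big\|\sum_iw_i(X_i-x)\Big\|_2\Big).$$
The vector $\sum_iK((X_i-x)/h)(X_i-x)$ has mean $O(nh^{p+2})$, since $K$ is even and the design density is Lipschitz. Its coordinates have variance $O(nh^{p+2})$. Hence $E\delta\lesssim h^2+(nh^p)^{-1/2}$.

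For $A$ large and a suitable $N\asymp nh^p$, Taylor's formula and (Y) show that, whenever $\delta<1$,
$$\max_iw_i\le1/N,\qquad\|E_X\tilde G-G\|\le\delta,\qquad|E_Xw(J_j(s))-s|\le\delta s.\tag{15}$$
For $p=0$ take $N=n$ and $\delta=0$. From now on we condition on the design.

*The ranks.* Let $\delta\le\eta\le1/6$ with $\eta>0$, and let $b\ge0$. We claim that there is a random $\Delta\ge0$ such that, for all $t$ whose nonzero coordinates are at least $b$,
$$\tilde G(t^+)-\Delta\le\hat G(t)\le\tilde G(t^-)+\Delta,\qquad E_X\Delta\lesssim\frac d{N\eta}e^{-N\eta^2b/128}.\tag{16}$$

Put $D_j(s)=w(J_j(s))-E_Xw(J_j(s))$ and $\xi_j=\sup_{b/2\le s\le1}(|D_j(s)|-\eta s)_+$. The sets $J_j(s)$ increase with $s$. Symmetrization and Lévy's inequality give, for $0<\lambda\le N$ and $a>0$,
$$E_X\exp\Big(\lambda\sup_{s\le a\wedge1}|D_j(s)|\Big)\le4\prod_i\{1+\pi_i(\cosh(2\lambda w_i)-1)\}\le4e^{8\lambda^2a/N}.$$
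Here $\pi_i$ is the conditional probability that $i\in J_j(a\wedge1)$. We used $\cosh y-1\le y^2$ for $|y|\le2$, and $\sum_i\pi_iw_i\le2a$.

Take $\lambda=N\eta/32$ and use $y_+\le e^{\lambda y}/\lambda$. With $a_0=1/(N\eta^2)$ we get
$$E_X\Big(\sup_{s\le2a\wedge1}|D_j(s)|-\eta a\Big)_+\le\frac{128}{N\eta}e^{-N\eta^2a/64},\qquad E_X\sup_{s\le a_0\wedge1}|D_j(s)|\lesssim\frac1{N\eta}.$$
Sum the first bound over $a=2^k\max(b/2,a_0)$, $k\ge0$, and add the second if $b/2<a_0$. This gives $E_X\xi_j\lesssim(N\eta)^{-1}e^{-N\eta^2b/128}$.

Almost surely there are no ties, so $t_j-1/N\le w(I_j(t_j))\le t_j$. By (15), $|w(J_j(s))-s|\le2\eta s+\xi_j$ for $s\ge b/2$. Hence, for $t_j\ge b$,
$$w(J_j(t_j^-))\le(1-\eta)t_j+\xi_j,\qquad w(J_j(t_j^+))\ge t_j-\xi_j .$$
Any two of the sets $I_j(s)$, $J_j(s')$ are nested. It follows that
$$w(J_j(t_j^-)\setminus I_j(t_j))\le\xi_j+(1/N-\eta b)_+,\qquad w(I_j(t_j)\setminus J_j(t_j^+))\le\xi_j .$$
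So (16) holds with $\Delta=\sum_j\xi_j+d(1/N-\eta b)_+$. The last term obeys the required bound because it vanishes unless $N\eta^2b<1$.

From (16) and monotonicity of $G$,
$$|\hat G(t)-G(t)|\le\Delta+G(t^-)-G(t^+)+\max_\pm|\tilde G(t^\pm)-G(t^\pm)|.\tag{17}$$

(i) Take $b=1/m$. By (3) and (16), $E_X\Delta\lesssim m/(N\eta)\le\eta$. By (15), $\tilde G(t^\pm)$ has conditional variance at most $(G(t^-)+\delta)/N$. Bernstein's inequality shows that
$$|\tilde G(t^\pm)-G(t^\pm)|\le\delta+\{2(G(t^-)+\delta)y/N\}^{1/2}+y/N$$
outside an event of probability at most $2e^{-y}$.

Take $y=z\ell(t)$ with $z\ge1$. The union of the exceptional events over $t\in\mathcal T$ and both signs has probability at most $4e^{1-z}$. Also, with $\kappa=G(t^-)-G(t)+\delta$,
$$\{(G(t^-)+\delta)\ell(t)/N\}^{1/2}\le\{G(t)\ell(t)/N\}^{1/2}+\kappa+\ell(t)/N .$$
Inserting these bounds in (17) and integrating over $z$ proves (i).

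(ii) Take $b=0$, so that $E_X\Delta\lesssim d/(N\eta)\le\eta$. Lower orthants in $\mathbb R^d$ have Vapnik–Chervonenkis dimension $d$. Their $L_2$ covering numbers at radius $\varepsilon<1$ are therefore at most $(A/\varepsilon)^{Ad}$ under every probability measure. Apply this to the measure with masses proportional to $w_i^2$. Symmetrization and the entropy integral bound (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8) give
$$E_X\|\tilde G-E_X\tilde G\|\lesssim\Big(d\sum_iw_i^2\Big)^{1/2}\le(d/N)^{1/2}.$$
Now use (15) and (17). ∎

**Proof of Lemma 3**

Here constants depend on $\bar\rho$ and $B$. By convexity it suffices to treat normal copulas. We use a normal comparison argument in the style of Berman (1964).

Let $(Z_1,Z_2)$ be standard normal with correlation $\rho$, $|\rho|\le\bar\rho$. Let $s=P(Z_1>a)\le v=P(Z_2>b)$. Mehler's formula gives
$$P(Z_1>a,Z_2>b)-sv=\sum_{k\ge1}\rho^ke_k(a)e_k(b),$$
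where the $e_k(a)$ are the normalized Hermite coefficients of $I(\cdot>a)$. The coefficient $e_1(a)$ is the normal density at $a$, which is $O(s^{7/8})$. Hypercontractivity (Nelson, 1973) gives $\sum_k\bar\rho^ke_k(a)^2\le s^{2/(1+\bar\rho)}$. So, with $\gamma=\min\{1/4,(1-\bar\rho)/(1+\bar\rho)\}$,
$$|P(Z_1>a,Z_2>b)-sv|\lesssim|\rho|(sv)^{7/8}+\rho^2(sv)^{1/(1+\bar\rho)}\lesssim s^\gamma v(s+\rho^2).\tag{18}$$
The last step uses $s\le v$ and $|\rho|s^{1/2}\le s+\rho^2$.

For $J\subset\{1,\dots,d\}$ let $G_J(t)=G(t_J)\prod_{j\notin J}(1-t_j)$, where $t_J$ is $t$ with the coordinates outside $J$ set to zero. This corresponds to deleting all correlations that involve an index outside $J$.

By the identity of Plackett (1954), the derivative of a normal orthant probability in $\rho_{jk}$ lies between zero and the bivariate normal density at the two thresholds. In dimension two it equals that density. Integrate along the segment between the two correlation matrices, treating singular matrices by continuity. Each deleted pair contributes at most the left side of (18). Hence
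$$|G(t)-G_J(t)|\lesssim\sum_{j\notin J}\sum_{k\ne j}t_j^\gamma\{t_jt_k+\rho_{jk}^2(t_j+t_k)\}.\tag{19}$$

Let $R\ge3$, $|t|\le R$ and $J=\{j:t_j>m^{-1/2}\}$. The right side of (19) is $O(R^2m^{-\gamma/2})$. The same holds for its expectation when $t$ is replaced by $T$ and $J$ is kept. This follows from independence, from $ET_j^\gamma\le t_j^\gamma$, and from (13) with $\gamma$ in place of $\alpha$. Also
$$|EG_J(T)-G_J(t)|\le\sum_{j\in J}(t_j/m)^{1/2}\le Rm^{-1/4}.$$
So $|EG(T)-G(t)|\lesssim R^2m^{-\gamma/2}$ for $|t|\le R$.

If $|t|=R$, apply (19) with $J=\emptyset$ at the smaller point $t(\log R)/R$. This gives
$$G(t)\lesssim R^{-1}+R^{-\gamma}(\log R)^{2+\gamma}.$$
Monotonicity of $G$ and of its Bernstein polynomial now covers $|t|>R$. Let $m\to\infty$ and then $R\to\infty$. ∎

**Proof of Lemma 4**

Put $q=R^{-1/\theta}$ and $m=k/R\ge1$; here $m$ need not be an integer. We perturb the gamma frailty representation of the Clayton copula on an unknown set of coordinates.

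*Construction.* Let $W$ be gamma distributed with shape $1/\theta$ and rate one, and let $U_1$ be uniform and independent of $W$. Then
$$P(W\le1/R)\asymp q,\qquad E\{WI(W\le1/R)\}\asymp q/R .$$
Put $\phi(u)=u^{-\theta}-1$. Fix a smooth $\psi\ge0$ supported in $[1/8,1/2]$ with $\psi(1/4)=1$. Let $S\subset\{2,\dots,d\}$ with $|S|\le k$, and let $0\le a\le cm^{-\alpha}$ with $c$ small. Given $(W,U_1)$, let $U_2,\dots,U_d$ be independent with distribution functions
$$Q_j(u)=e^{-W\phi(u)}+a\,I(j\in S,\ W\le1/R)\,(1-2U_1)\,\frac Wm\,\psi(m(1-u)).$$

The perturbation acts only where $W\le1/R$ and $1-u\le1/(2m)$. There the unperturbed distribution function is $\asymp1$ and its density is $\asymp W$. So the perturbation multiplies the distribution function by $1+O(a/k)$ and the density by $1+O(a)$. In particular $Q_j$ is a distribution function.

Since $E(1-2U_1)=0$ and $Ee^{-W\phi(u)}=u$, all margins are uniform. We obtain the copula
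$$C_{S,a}(u)=E\Big\{I(U_1\le u_1)\prod_{j\ge2}Q_j(u_j)\Big\},$$
which is smooth on $(0,1)^d$.

*Condition (C).* We have $C_{S,a}^{(1)}(u)=E\{\prod_jQ_j(u_j)\mid U_1=u_1\}$. At most $k$ factors depend on $u_1$, each with logarithmic derivative $O(a/k)$. So $|C_{S,a}^{(1,1)}|\lesssim aC_{S,a}^{(1)}$.

For $j\ge2$, differentiating $Q_j$ twice gives
$$\frac{C_{S,a}^{(j,j)}(u)}{C_{S,a}^{(j)}(u)}=\frac{-(1+\theta)+\theta u_j^{-\theta}E^*W}{u_j}+O(am)\,I(1-u_j\le1/m).\tag{20}$$
Here $E^*$ refers to the law of $(W,U_1)$ reweighted by $I(U_1\le u_1)Q_j'(u_j)\prod_{l\ge2,\,l\ne j}Q_l(u_l)$.

For $a=0$ the reweighted law of $W$ is gamma with shape $1+1/\theta$ and rate $1+\sum_{l\ge2}\phi(u_l)\ge u_j^{-\theta}$. So $\theta u_j^{-\theta}E^*W\le1+\theta$ in that case. The perturbation changes the weight by a factor $1+O(a)$. Hence $0\le\theta u_j^{-\theta}E^*W\le2(1+\theta)$ for small $c$.

The first term in (20) is thus at most $(1+\theta)/u_j$ in absolute value. The second is at most $L(1-u_j)^{\alpha-1}$ for small $c$, since $am\le cm^{1-\alpha}$. This proves (C).

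*Separation and divergence.* Suppose $l=|S\setminus S'|\gtrsim k$. Take $u_1=1/2$, take $u_j=1-1/(4m)$ for $j\in S\setminus S'$, and put $u_j=1$ otherwise. For $W\le1/R$ we have $\exp\{-lW\phi(1-1/(4m))\}\gtrsim1$. On $\{U_1\le1/2\}$ all perturbations are nonnegative. Therefore
$$C_{S,a}(u)-C_{S',a}(u)\gtrsim\frac{la}mE\{WI(W\le1/R)\}\gtrsim aq.\tag{21}$$

Revealing $W$ can only increase the Kullback–Leibler divergence. Given $(W,U_1)$, each $j\in S$ contributes at most its chi-square divergence, which is $O(a^2W/m)\,I(W\le1/R)$. Hence
$$\mathrm{KL}(C_{S,a},C_{\emptyset,a})\lesssim a^2q.\tag{22}$$

*The covariate.* Put $\epsilon=aq$. For $p\ge1$ fix a smooth $\chi:\mathbb R^p\to[0,1]$ supported in $[-1,1]^p$ with $\chi(0)=1$. Define
$$H_z=C_{S,\,a\chi((z-x)/g)},\qquad g=(A\epsilon)^{1/2}.$$
The conditional margins are uniform for every $z$. The first two derivatives of $C_{S,a}(u)$ in $a$ are $O(q)$, because at most $k$ factors depend on $a$, each linearly with slope $O(1/k)\,I(W\le1/R)$. So (Y) holds if $A$ is large and then $c$ is small enough to make $g\le1$. For $p=0$ simply use $C_{S,a}$.

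Let $P_S$ be the law of the sample. By (22) and (F),
$$\mathrm{KL}(P_S,P_\emptyset)\lesssim n\epsilon^{p/2}a^2q=n\epsilon^{2+p/2}/q.\tag{23}$$

*Conclusion.* For $1\le D\le(d-1)/4$ there is a family of $D$-element subsets of $\{2,\dots,d\}$ whose pairwise symmetric differences exceed $D/2$ and whose log-cardinality is at least $0.233\,D\log((d-1)/D)$ (Massart, 2007, Lemma 4.10). For $d\ge5$ use $D=\min\{k,\lfloor(d-1)/4\rfloor\}$. For $d\le4$ use the single set $\{2\}$. Adding $S_0=\emptyset$, we obtain sets $S_0,\dots,S_M$ of size at most $k$ with
$$|S_i\triangle S_l|\gtrsim k\quad(i\ne l),\qquad\log(M+1)\gtrsim k\log(ed/k).$$

Let $\epsilon$ be a sufficiently small multiple of the minimum in the lemma. Then $a=\epsilon/q\le cm^{-\alpha}$. By (21), the copulas at $x$ are at mutual distance $\gtrsim\epsilon$. By (23), $\mathrm{KL}(P_{S_i},P_{S_0})\le\frac1{16}\log(M+1)$ for all $i$.

Under this divergence bound, the maximal risk of any estimator is at least an absolute constant times the separation. This is the two-point bound for $M=1$ and Fano's bound for $M\ge2$ (Tsybakov, 2009, Theorems 2.2 and 2.5). Hence $\mathcal R_{n,d}\gtrsim\epsilon$. ∎
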